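# Optimal asymptotic error in viscosity selection for weakly pseudomonotone variational inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how closely a method based on operator evaluations can approach the viscosity solution of a variational inequality and demicontractive fixed point problem. The operator is Lipschitz, weakly continuous and weakly (Brezis) pseudomonotone, the usual demiclosedness condition holds, and the solution set is nonempty, closed and convex. Let the feasible set be a bounded, closed, convex, noncompact subset of a separable Hilbert space. Then the best worst-case asymptotic error, with or without randomization, is the supremum of the Chebyshev radii of the viscosity points of finitely many nested convex subsets. This is at least half the Chebyshev radius of the feasible set. The value is the same for $C^\infty$ gradients, and for Lipschitz gradients that are completely continuous perturbations of the identity. It drops to zero for $C^1$ perturbations of the latter kind.

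*Mathematics Subject Classification.* 47H09, 47J20, 47J25, 65Y20.

*Key words and phrases.* viscosity approximation, weakly pseudomonotone operator, oracle lower bound, Chebyshev radius.

## 1. INTRODUCTION

Many models in optimal control and image processing ask for a point that solves a variational inequality and is also fixed by a given mapping. For a closed convex subset $K$ of a Hilbert space $X$ and mappings $T,F:X\to X$, the set of such points is
$$\Omega=\mathrm{Fix}(F)\cap \mathrm{VI}(K,T),\qquad \mathrm{VI}(K,T)=\{x\in K:\langle Tx,y-x\rangle\ge0\ \ \forall y\in K\}.$$

When $\Omega$ is convex, the viscosity technique [13] uses a contraction $f$ to select the solution $\hat x=P_\Omega f(\hat x)$. The choice $f=0$ gives the minimum norm solution. For monotone Lipschitz $T$ and demicontractive $F$ with $I-F$ demiclosed, viscosity steps combined with extragradient steps converge strongly to $\hat x$ [12]. Many later schemes use subgradient-extragradient steps [7] and inertia.

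Recently, Kitkuan, Padcharoen and Thianwan [10, Theorem 3.1] stated that a double inertial scheme of this kind converges strongly to $\hat x$ when $T$ is only Lipschitz, weakly continuous and weakly pseudomonotone. The last property is the topological condition of Brezis [6]. It does not imply the Fejér inequality on which their proof rests (Example 4.1). This raises the question of what the best possible algorithm achieves under their hypotheses.

Known negative results answer different questions. The extragradient method can diverge without monotonicity [1], but that does not rule out other methods. Oracle lower bounds, both at finite accuracy [9, 14] and asymptotically in Hilbert spaces [8], limit the speed of convergence. The closest work counts the limits needed to solve a problem [4]. One limit suffices for fixed points of nonexpansive mappings [15], but not for cluster points [5] or weak cluster points [11] of sequences. To our knowledge, the error that remains after one limit has not been determined for viscosity selection.

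We determine it for every bounded $K$ in a separable Hilbert space and every contraction $f$. First, we give an algorithm whose asymptotic error is at most a geometric constant $\varrho(K,f)$. Second, we prove that no deterministic or randomized method has a better guarantee if $K$ is noncompact. For a constant anchor $f\equiv u\in K$, the optimal error is then exactly $\frac12\sup_{y\in K}\|y-u\|$. Third, we show that the difficulty lies in selecting a solution. The lower bound holds on a class of problems on which the projected gradient method approaches $\Omega$ in norm. Finally, we show that neither smoothness of $T$ nor complete continuity of $I-T$ lowers the optimal error, while the two together reduce it to zero.

Several ideas are borrowed. The lower bound uses a resisting oracle [14] and encodes whether an event occurs infinitely often, as in [5, 11]. Its last step adapts Baire's argument on pointwise limits, of which [2] gives quantitative forms. Returning a Chebyshev center is the principle of central algorithms [16].

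Section 2 contains definitions and auxiliary facts, and Section 3 proves the main results. Section 4 gives examples, Section 5 treats the box constraint of image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $X$ is a separable real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $K\subset X$ is nonempty, bounded, closed and convex, with diameter $\Delta$. A mapping $A:X\to X$ is called:

- $(m_1)$ *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$;
- $(m_2)$ *completely continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$;
- $(m_3)$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $Ax_n\to0$ imply $Ax=0$;
- $(m_4)$ *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $\|Ax-q\|^2\le\|x-q\|^2+\kappa\|x-Ax\|^2$ for all $x\in X$ and $q\in\mathrm{Fix}(A)$.

**Definition 2.1.** [6, 10] The operator $T$ is *weakly pseudomonotone* on $K$ if the conditions $x_n\in K$, $x_n\rightharpoonup x$ and $\limsup\langle Tx_n,x_n-x\rangle\le0$ imply
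$$\langle Tx,x-y\rangle\le\liminf\langle Tx_n,x_n-y\rangle\qquad\forall y\in K.$$

Let $f:X\to X$ be a contraction with constant $\eta<1$. Put $G=I-f$ and $\Upsilon=\sup_{x\in K}\|Gx\|$. For a nonempty closed convex $C\subset K$, let $\mathrm{sel}(C)$ be the fixed point of $P_Cf$. It is the unique $x\in C$ such that $\langle Gx,y-x\rangle\ge0$ for all $y\in C$.

The *Chebyshev radius* of a bounded set $S$ is $\mathrm{rad}\,S=\min_{x\in X}\sup_{y\in S}\|x-y\|$. The minimizer is its *Chebyshev center*.

**Definition 2.2.** A *chain* is a finite sequence $y^0,\dots,y^m\in K$ with $\langle Gy^j,y^i-y^j\rangle\ge0$ whenever $i<j$. Equivalently, $y^j=\mathrm{sel}(C_j)$ for closed convex sets $C_0\subset\dots\subset C_m\subset K$, and one may take $C_j=\mathrm{conv}\{y^0,\dots,y^j\}$. We set
$$\varrho(K,f)=\sup\big\{\mathrm{rad}\{y^0,\dots,y^m\}:\ y^0,\dots,y^m\text{ is a chain}\big\}.$$

**Definition 2.3.** A *method* produces iterates $x_1,x_2,\ldots\in X$. Before each iterate it evaluates $T$ and $F$ at finitely many points of $X$. All its decisions are functions of the earlier answers, and these functions may depend arbitrarily on $K$, $f$ and $\kappa$. A *randomized* method also uses a random seed, and its rules are assumed to be Borel. The *asymptotic error* on a problem is
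$$\limsup_{n\to\infty}\mathbb E\|x_n-\hat x\|,\qquad \hat x=\mathrm{sel}(\Omega).$$
For a class $\mathcal C$ of problems, $E(\mathcal C)$ is the infimum, over all methods, of the supremum of this error over $\mathcal C$.

This model allows any number of inertial terms, adaptive step sizes, line searches and global sampling.

**Lemma 2.1.** *Let $C,D\subset K$ be nonempty, closed and convex, with Hausdorff distance $d_H(C,D)$. Put $x=\mathrm{sel}(C)$ and $y=\mathrm{sel}(D)$. Then*
$$(1-\eta)\|x-y\|^2\le\Upsilon\,\mathrm{dist}(y,C)+\sup_{p\in C}\langle Gy,y-p\rangle\le2\Upsilon d_H(C,D).$$

*Proof.* Strong monotonicity of $G$ gives $(1-\eta)\|x-y\|^2\le\langle Gx,x-y\rangle+\langle Gy,y-x\rangle$. Now use $\langle Gx,x-y\rangle\le\langle Gx,P_Cy-y\rangle$ and $\langle Gy,y-p\rangle\le\langle Gy,P_Dp-p\rangle$. □

**Lemma 2.2.** [12] *Let $F$ be $\kappa$-demicontractive, $\sigma=(1-\kappa)/2$ and $\tilde F=(1-\sigma)I+\sigma F$. Then*
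$$\|\tilde Fx-q\|^2\le\|x-q\|^2-\sigma^2\|x-Fx\|^2\qquad\forall x\in X,\ q\in\mathrm{Fix}(F).$$

**Lemma 2.3.** *Let $K$ be noncompact and let $V\subset X$ be a finite-dimensional subspace. There exist $z\in K$, $r>0$, an index set $J$ with $\{1,2,\dots\}\subset J\subset\mathbb Z\setminus\{0\}$, and unit vectors $e_M$, $M\in J\cup\{0\}$, such that:*

(i) *$z+re_M\in K$ for all $M\ge0$;*

(ii) *$U(v,t)=v+\sum_M t_Me_M$ is an isomorphism of $V\oplus\ell^2(J\cup\{0\})$ onto $X$, and $(U^{-1})^*U^{-1}-I$ is compact.*

*Proof.* There are $z_M\in K$, $M\ge0$, with $z_M\rightharpoonup z\in K$ and $\|z_M-z\|\ge r>0$. The vectors $e_M=(z_M-z)/\|z_M-z\|$ satisfy (i) and tend weakly to zero. Pass to a subsequence so that the Gram matrix of these vectors, together with an orthonormal basis of $V$, differs from the identity by at most $1/2$ in Hilbert–Schmidt norm. Use negative indices for an orthonormal basis of the orthogonal complement of their span.

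Then $U$ has dense range, and $U^*U-I$ is compact with norm at most $1/2$. Hence $U$ is an isomorphism, and $(U^{-1})^*U^{-1}-I=(U^{-1})^*(I-U^*U)U^{-1}$ is compact. □

## 3. MAIN RESULTS

Fix $K$ and $f$ as in Section 2, and fix $\kappa\in[0,1)$. Let $\mathcal A$ be the class of problems $(T,F)$ satisfying the following hypotheses.

- $(C_1)$ $T$ is $L$-Lipschitz on $X$ for some $L$, and weakly pseudomonotone on $K$.
- $(C_2)$ $T$ is sequentially weakly continuous.
- $(C_3)$ $F$ is $\kappa$-demicontractive, and $I-F$ is demiclosed at zero.
- $(C_4)$ $\Omega$ is nonempty, closed and convex.

Apart from separability of $X$ and boundedness of $K$, these are the assumptions on the data in [10].

Let $\mathcal G\subset\mathcal A$ consist of the problems in which $F=I$, $T$ is the gradient of a function on $X$, and $\Omega$ is a polytope that equals the set of global minimizers of this function. We consider two subclasses of $\mathcal G$:

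- $\mathcal G_0$: $T$ is completely continuous and $C^\infty$, with bounded derivatives of every order;
- $\mathcal G_1$: $I-T$ is completely continuous.

---

**Algorithm 1**

**Initialization:** Choose a dense sequence $\{p_l\}$ in $K$. Using a fixed enumeration of the pairs $(k,l)$, list the points $\tilde F^kp_l$, $k\ge0$, $l\ge1$, as $b_1,b_2,\dots$. Put $H_j=\{y:\|\tilde Fb_j-y\|\le\|b_j-y\|\}$ and
$$R_n(y)=\|y-P_K(y-Ty)\|+\sum_{j=1}^n2^{-j}\min\{1,\mathrm{dist}(y,H_j)\}.$$

**Step 1:** At iteration $n$, compute $R_n(p_1),\dots,R_n(p_n)$.

**Step 2:** For $k=1,\dots,n$, form
$$C_{k,n}=\mathrm{conv}\{p_l:\ l\le n,\ R_n(p_l)\le1/k\}.$$
If this set is nonempty, put $y_{k,n}=\mathrm{sel}(C_{k,n})$.

**Step 3:** Let $x_n$ be the Chebyshev center of the points $y_{k,n}$. If there are none, let $x_n=p_1$.

---

**Remark 3.1.** Each iteration uses finitely many evaluations, and $L$ is not needed. The half-spaces $H_j$ are those used in [3]. The algorithm is designed to attain the optimal error, and we make no claim of efficiency.

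Write $R=\lim_nR_n$. This function is Lipschitz, and $0\le R-R_n\le2^{-n}$.

**Lemma 3.4.** *For a problem in $\mathcal A$, the function $R$ vanishes on $\Omega$. If $y_n\in K$, $y_n\rightharpoonup y$ and $R(y_n)\to0$, then $y\in\Omega$.*

*Proof.* Lemma 2.2 gives $\mathrm{Fix}(F)\subset H_j$, so $R=0$ on $\Omega$.

For the variational inequality we follow [10, Lemmas 3.8 and 3.9]. Put $v_n=P_K(y_n-Ty_n)$. For every $p\in K$, the projection inequality gives
$$\langle Ty_n,y_n-p\rangle\le\langle Ty_n,y_n-v_n\rangle+\langle y_n-v_n,v_n-p\rangle\to0.$$
The choice $p=y$ shows that Definition 2.1 applies. It yields $\langle Ty,y-p\rangle\le0$ for all $p\in K$.

By weak lower semicontinuity of the distance, $y$ belongs to every $H_j$. Thus $\|\tilde F^kp_l-y\|\le\|p_l-y\|$ for all $k,l$. Lemma 2.2 gives $(I-F)\tilde F^kp_l\to0$ as $k\to\infty$. A weak cluster point of this orbit is therefore a fixed point of $F$ within distance $\|p_l-y\|$ of $y$. Since $\{p_l\}$ is dense in $K$ and $\mathrm{Fix}(F)$ is closed by $(C_3)$, we get $y\in\mathrm{Fix}(F)$. □

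**Lemma 3.5.** *For a problem in $\mathcal A$, there are numbers $\mu_k\to0$ with the following property. If $n\ge k$ and $C$ is the convex hull of a nonempty finite subset of $\{y\in K:R_n(y)\le1/k\}$, then*
$$(1-\eta)\|\mathrm{sel}(C)-\hat x\|^2\le\Upsilon\,\mathrm{dist}(\hat x,C)+\mu_k.$$

*Proof.* Put $\mu_k=\sup\{\langle G\hat x,\hat x-y\rangle:y\in K,\ R(y)\le2/k\}\ge0$. We have $\langle G\hat x,\hat x-y\rangle\le0$ on $\Omega$, so weak compactness and Lemma 3.4 give $\mu_k\to0$. The points generating $C$ satisfy $R\le1/k+2^{-n}\le2/k$. Apply Lemma 2.1 with $D=\Omega$. □

We next construct the problems used for the lower bound. In Lemmas 3.6–3.9, $K$ is noncompact. Fix $c\in\{0,1\}$, $\varepsilon\in(0,1)$ and a chain $y^0,\dots,y^m$ of positive radius. Put
$$C_i=\mathrm{conv}\{y^0,\dots,y^i\},\qquad D_i=C_i-y^0,\qquad V=\mathrm{span}\,D_m.$$
Apply Lemma 2.3 and set $\tau=\varepsilon r/(m+9)$. Every $x\in X$ has unique coordinates $(v,\xi,s)\in V\times\mathbb R\times\ell^2(J)$ given by
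$$x=\varepsilon z+(1-\varepsilon)(y^0+v)+\tau\Big(\xi e_0+\sum_{M\in J}s_Me_M\Big).\tag{3.1}$$

Fix the following $C^\infty$ functions, each bounded together with each of its derivatives.

- The function $\zeta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\zeta'>0$ on $(0,1)$.
- The function $\ell$ is even, $\ell(t)=t^2/2$ on $[-1,1]$, and $\ell'>0$ on $(0,\infty)$.
- For $0\le i\le m$, the function $\gamma_i:V\to[0,\infty)$ vanishes exactly on $D_i$, and $\langle\nabla\gamma_i(v),v\rangle>0$ for $v\notin D_i$.

To obtain $\gamma_i$, describe the polytope $D_i\ni0$ by finitely many inequalities $\langle\alpha,v\rangle\le\beta_\alpha$, where $\beta_\alpha\ge0$. Then put $\gamma_i(v)=\sum_\alpha\psi(\langle\alpha,v\rangle-\beta_\alpha)$, with $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise.

An *instance* is a pair $\pi=(a,\Sigma)$. Here $a\in[4,5)$, and $\Sigma$ is a finite or infinite list of integer triples $(i_l,k_l,M_l)$ with
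$$0\le i_l<m,\qquad 1\le k_1\le M_1<k_2\le M_2<\cdots.$$
We call $i_l$ the *label* of the triple. The *type* of $\pi$ is the least $i\in\{0,\dots,m\}$ that occurs only finitely often as a label.

For $k\in\mathbb Z$, define
$$B_k(\xi)=\zeta\Big(\frac{|2^k\xi-\lfloor2^ka\rfloor|-2}{5}\Big),\qquad\varphi(\xi)=\sum_{k\in\mathbb Z}2^{-k^2}B_k(\xi).$$
Then
$$B_k(\xi)=0\ \text{ if }|\xi-a|\le2^{-k},\qquad B_k(\xi)=1\ \text{ if }|\xi-a|\ge2^{3-k}.\tag{3.2}$$
Moreover $(\xi-a)B_k'(\xi)\ge0$, with strict inequality when $3\le2^k|\xi-a|<6$. Hence
$$\varphi(a)=0,\qquad(\xi-a)\varphi'(\xi)>0\quad\text{for }\xi\ne a.\tag{3.3}$$

If $(i,k,M)$ is the $j$-th triple with label $i$, put
$$\nu_M=2^{-j},\qquad t_M(\xi)=\nu_M\big(1-B_{k+3}(\xi)\big),\qquad w_{ij}=\zeta(2^{j+1}s_M-1),$$
$$q_M=2^{-M^2}\ell\big(s_M-t_M(\xi)\big)+c\Big[16^{-k}B_k(\xi)\,\ell(4^ks_M)+\tfrac12\big(|s_M|-\nu_M\big)_+^2\Big].$$
Note that $j\le k$. If there is no $j$-th triple with label $i$, put $w_{ij}=0$. If $M\in J$ is not the last entry of any triple, put $\nu_M=0$, $t_M=0$ and
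$$q_M=2^{-M^2}\ell(s_M)+\tfrac c2s_M^2.\tag{3.4}$$

For a triple $(i,k,M)$, (3.2) shows that $B_k(\xi)\neq0$ forces $t_M(\xi)=0$. Consequently, for every $M\in J$,
$$q_M\ge0,\qquad q_M=0\iff s_M=t_M(\xi),\qquad \operatorname{sign}\frac{\partial q_M}{\partial s_M}=\operatorname{sign}\big(s_M-t_M(\xi)\big).\tag{3.5}$$
Finally, define
$$\omega_i=\sum_{j\ge1}2^{-j^2}(1-w_{ij}),\qquad\Phi_\pi=\varphi(\xi)+\sum_{M\in J}q_M+\sum_{i=0}^m\omega_i\gamma_i(v),\qquad T_\pi=\tau^2\nabla\Phi_\pi.$$

Informally, each triple hides a switch in the direction $e_M$, and the switch is pushed on only when $\xi$ is very close to $a$. Each switch with label $i$ weakens the penalty that confines $v$ to $D_i$. Infinitely many such switches remove that penalty.

**Lemma 3.6.** *The operator $T_\pi$ is Lipschitz, and $T_\pi-cI$ is completely continuous. If $c=0$, then $T_\pi$ is $C^\infty$ with bounded derivatives. In particular, $(C_1)$ and $(C_2)$ hold.*

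*Proof.* Let $c=0$. Then $\Phi_\pi$ is a sum of the terms
$$2^{-k^2}B_k(\xi),\qquad 2^{-M^2}\ell\big(s_M-t_M(\xi)\big),\qquad 2^{-j^2}(1-w_{ij})\gamma_i(v).$$
Their derivatives of order $p$ are bounded on $X$ by a constant depending on $p$ times $2^{-k^2+p|k|}$, $2^{-M^2+p|M|}$ and $2^{-j^2+pj}$, respectively. The second bound uses $k\le M$ in each triple. Thus every differentiated series converges uniformly. Each term depends on finitely many coordinates, so its gradient is completely continuous. Uniform limits preserve this property.

For $c=1$, the function $\Phi_\pi$ has the additional part
$$\tfrac12\sum_{M\in J}s_M^2+\sum_{(i,k,M)\in\Sigma}N_M,\qquad N_M=16^{-k}B_k(\xi)\ell(4^ks_M)+\tfrac12(|s_M|-\nu_M)_+^2-\tfrac12s_M^2.$$
By Lemma 2.3(ii), the gradient of $\frac{\tau^2}2\sum s_M^2$ is affine, and its linear part differs from $I$ by a compact operator.

The derivative of $\frac12(|t|-\nu)_+^2-\frac12t^2$ is $1$-Lipschitz and bounded by $\nu$. Hence $\|\nabla N_M\|=O(4^{-k}+\nu_M)$. Since $\sum\nu_M\le m$, the series $\sum\nabla N_M$ converges uniformly and is completely continuous.

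Between two points, $\partial N_M/\partial s_M$ changes by $O(|s_M-s'_M|+2^{-k}|\xi-\xi'|)$, and $\partial N_M/\partial\xi$ changes by $O(2^{-k}(|s_M-s_M'|+|\xi-\xi'|))$. Different triples have different values of $k$ and of $M$. Summing the squares of the first bounds, and summing the second bounds, shows that $\sum\nabla N_M$ is Lipschitz.

In both cases $T_\pi$ is $cI$ plus a completely continuous mapping. This gives $(C_2)$. Together with weak lower semicontinuity of the norm, it also gives weak pseudomonotonicity. □

**Lemma 3.7.** *If $\pi$ has type $i$, then for some $z_\pi\in K$,*
$$\mathrm{VI}(K,T_\pi)=\Phi_\pi^{-1}(0)=(1-\varepsilon)C_i+\varepsilon z_\pi.$$
*Thus $(T_\pi,I)\in\mathcal G_c$, and its viscosity solution $\hat x_\pi$ satisfies*
$$\|\hat x_\pi-y^i\|\le\lambda:=\Big(\frac{2\Upsilon\Delta\varepsilon}{1-\eta}\Big)^{1/2}.\tag{3.6}$$

*Proof.* Let $\mathcal B$ be the set of points with $v\in D_m$, $0\le\xi\le9$ and $0\le s_M\le\nu_M$ for all $M$. Such a point equals $(1-\varepsilon)(y^0+v)+\varepsilon z'$, where
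$$z'=z+\frac r{m+9}\Big(\xi e_0+\sum_{M\ge1}s_Me_M\Big).$$
Since $\xi+\sum s_M\le9+m$, Lemma 2.3(i) gives $z'\in K$. Hence $\mathcal B\subset K$. Let $x\in\mathrm{VI}(K,T_\pi)$.

*Step 1: $x\in\mathcal B$.* Define $x'\in\mathcal B$ by taking $v'=0$, taking $\xi'$ to be the point of $[0,9]$ nearest to $\xi$, and taking $s_M'$ to be the point of $[0,\nu_M]$ nearest to $s_M$. All $w_{ij}$, and all $B_k$ with $k\ge1$, are constant on the segment $[x,x']$. Therefore
$$0\le\langle\nabla\Phi_\pi(x),x'-x\rangle=\varphi'(\xi)(\xi'-\xi)+\sum_M\frac{\partial q_M}{\partial s_M}(s_M'-s_M)-\sum_{h=0}^m\omega_h\langle\nabla\gamma_h(v),v\rangle.$$
By (3.3), (3.5) and the choice of $\gamma_h$, every term on the right is nonpositive, so every term vanishes. Thus $\xi'=\xi$, $s'=s$, and $\omega_h\gamma_h(v)=0$ for all $h$. The label $m$ never occurs, so $\omega_m>0$ and $v\in D_m$. Hence $x\in\mathcal B$.

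*Step 2: $s_M=t_M(\xi)$.* The nonnegative function $\sum_h\omega_h\gamma_h$ vanishes at $x$, so its gradient vanishes there. Test the variational inequality with the point of $\mathcal B$ obtained by changing the single coordinate $s_M$ to $t_M(\xi)$. By (3.5), $s_M=t_M(\xi)$.

*Step 3: $\xi=a$.* Now the nonnegative function $\sum_Mq_M$ also vanishes at $x$, and so does its gradient. Test with the point obtained by changing $\xi$ to $a$. By (3.3), $\xi=a$. Hence $\Phi_\pi(x)=0$.

*Step 4: The zero set.* At any zero of $\Phi_\pi$ we have $\xi=a$ and $s_M=t_M(a)=\nu_M$. For these coordinates, $w_{hj}=1$ whenever the corresponding triple exists. So $\omega_h=0$ exactly when the label $h$ occurs infinitely often. The sets $D_h$ increase with $h$, so the remaining condition for a zero is $v\in D_i$.

This gives the stated form of the zero set. Its points lie in $\mathcal B$ and minimize $\Phi_\pi\ge0$, so they solve the variational inequality. Its Hausdorff distance from $C_i$ is at most $\varepsilon\Delta$, and Lemma 2.1 gives (3.6). □

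**Lemma 3.8.** *Let $\pi=(a,\Sigma)$ and $\pi'=(a',\Sigma')$, where $\Sigma$ is a finite initial segment of $\Sigma'$ and $\lfloor2^da\rfloor=\lfloor2^da'\rfloor$ for an integer $d\ge0$. Suppose that $x$ satisfies $|\xi-a|>5\cdot2^{-d}$, and that every added triple $(i,k,M)$ satisfies $k>d$ and $|s_M|<4^{-k}$. Then $T_\pi x=T_{\pi'}x$.*

*Proof.* For $k\le d$, the two instances have the same function $B_k$. For $k>d$, both functions $B_k$ equal $1$ near $\xi$, by (3.2) and $|a-a'|<2^{-d}$.

For an added triple we have $|s_M|<4^{-k}\le\nu_M/2$. Near $x$, its function $w_{ij}$ therefore vanishes and its function $q_M$ reduces to (3.4). So corresponding terms of $\Phi_\pi$ and $\Phi_{\pi'}$ agree near $x$, and we may differentiate term by term. □

A *cell* $\mathcal P$ is specified by a dyadic interval $\Lambda=[b2^{-d},(b+1)2^{-d})\subset[4,5)$, a finite list $\Sigma$ and a function $g:\mathbb N\to\mathbb N$. A triple $(i,k,M)$ is *permitted* in $\mathcal P$ if $k>d$ and $M\ge g(k)$. An instance belongs to $\mathcal P$ if its first entry lies in $\Lambda$ and its list is $\Sigma$ followed by zero or more permitted triples.

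We write $\mathcal Q\preceq_i\mathcal P$ if the following conditions hold:

- $\Lambda_{\mathcal Q}\subset\Lambda_{\mathcal P}$ and $g_{\mathcal Q}\ge g_{\mathcal P}$;
- $\Sigma_{\mathcal Q}$ is $\Sigma_{\mathcal P}$ followed by zero or more triples that are permitted in $\mathcal P$ and have labels less than $i$.

This relation is transitive. It implies $\mathcal Q\subset\mathcal P$, and it implies $\mathcal Q\preceq_j\mathcal P$ for $j\ge i$.

Given a method with iterates in $K$, let $\bar x_n(\pi)$ be the expectation of its $n$-th iterate on $(T_\pi,I)$.

**Lemma 3.9.** *For every cell $\mathcal P$ and every $n$, there is a cell $\mathcal Q\preceq_0\mathcal P$ such that $\|\bar x_n(\pi')-\bar x_n(\pi'')\|\le\varepsilon$ for all $\pi',\pi''\in\mathcal Q$.*

*Proof.* Let $\Sigma=\Sigma_{\mathcal P}$.

*Step 1: The value $a$ can be hidden.* Fix the seed. Call $a$ *hit* if, on the instance $(a,\Sigma)$, some query has $\xi=a$. Suppose the first such query is the $l$-th. The earlier queries satisfy $|\xi-a|>5\cdot2^{-d}$ for some $d$. By Lemma 3.8 and induction, the $l$-th query is the same on all instances $(a',\Sigma)$ with $\lfloor2^da'\rfloor=\lfloor2^da\rfloor$. Thus the integers $l$, $d$ and $\lfloor2^da\rfloor$ determine $a$, and only countably many values are hit.

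The answers are Borel functions of $a$ and the query point. By Fubini's theorem, there is $a\in\Lambda_{\mathcal P}$ that almost surely is not hit. Fix it.

*Step 2: Choice of $\mathcal Q$.* Let $Z$ be the finite random set of queries made on $(a,\Sigma)$ before the $n$-th iterate. Put $\delta=\varepsilon/(2\Delta)$. Choose $d$ so large that the dyadic interval $\Lambda\ni a$ of length $2^{-d}$ lies in $\Lambda_{\mathcal P}$ and
$$\mathbb P\big(\text{some point of }Z\text{ has }|\xi-a|\le5\cdot2^{-d}\big)\le\delta.$$
The coordinates $s_M$ of each point tend to zero. For each $k\ge1$, we can therefore choose $g(k)\ge g_{\mathcal P}(k)$ such that
$$\mathbb P\big(\text{some point of }Z\text{ has }|s_M|\ge4^{-k}\text{ for some }M\ge g(k)\big)\le2^{-k}\delta.$$
Let $\mathcal Q$ be the cell $(\Lambda,\Sigma,g)$. Outside an event of probability at most $2\delta$, Lemma 3.8 shows that the run up to the $n$-th iterate is the same on every instance in $\mathcal Q$. The expectations therefore differ by at most $2\delta\Delta=\varepsilon$. □

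**Theorem 3.1.** *Let $K$ be a nonempty bounded closed convex subset of a separable Hilbert space, and let $f$ be a contraction. Algorithm 1 has asymptotic error at most $\varrho(K,f)$ on every problem in $\mathcal A$. If $K$ is not compact, then*
$$E(\mathcal A)=E(\mathcal G_0)=E(\mathcal G_1)=\varrho(K,f).$$

*Proof.* The argument has three parts.

**Claim 1.** *Algorithm 1 satisfies $\limsup_n\|x_n-\hat x\|\le\varrho(K,f)$.*

The sets $C_{k,n}$ decrease in $k$. So the points $y_{k,n}$, listed in decreasing order of $k$, form a chain. Hence $\|x_n-y_{k,n}\|\le\varrho(K,f)$.

Fix $k$. Since $R_n\le R$, the function $R$ is continuous and $R(\hat x)=0$, the set $C_{k,n}$ is eventually nonempty and $\mathrm{dist}(\hat x,C_{k,n})\to0$. Lemma 3.5 gives
$$\limsup_n\|x_n-\hat x\|\le\varrho(K,f)+\big(\mu_k/(1-\eta)\big)^{1/2}.$$
Letting $k\to\infty$ proves the claim.

Now let $K$ be noncompact. Fix $c$, $\varepsilon$ and a chain as in the construction. Suppose that a method has asymptotic error at most $\theta$ on every $(T_\pi,I)$. Projecting its iterates onto $K$ does not increase the error, so we assume that they lie in $K$. Jensen's inequality and (3.6) give
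$$\limsup_n\|\bar x_n(\pi)-y^i\|\le\theta+\lambda\qquad\text{for every }\pi\text{ of type }i.\tag{3.7}$$

**Claim 2.** *For every cell $\mathcal P$ and every $i\in\{0,\dots,m\}$, there are a cell $\mathcal P'\preceq_i\mathcal P$ and an integer $N$ with the following property. For every $n\ge N$, each cell $\mathcal Q\preceq_i\mathcal P'$ contains an instance $\pi$ with $\|\bar x_n(\pi)-y^i\|\le\theta+\lambda+\varepsilon$.*

Suppose not. Then for every $\mathcal P'\preceq_i\mathcal P$ and every $N$, there are $n\ge N$ and $\mathcal Q\preceq_i\mathcal P'$ such that
$$\|\bar x_n(\pi)-y^i\|>\theta+\lambda+\varepsilon\qquad\forall\pi\in\mathcal Q.\tag{3.8}$$
Apply this repeatedly, starting from $\mathcal P$, with $N\to\infty$. After each application, append one permitted triple with each of the labels $0,\dots,i-1$, and replace the interval by its left half.

The closure of a left half lies in the original interval, so the intervals have a common point $a$. Let $\Sigma$ be the union of the lists. The instance $(a,\Sigma)$ belongs to all the cells constructed. Each label less than $i$ occurs infinitely often in it, and the label $i$ occurs finitely often. It thus has type $i$ and satisfies (3.8) for infinitely many $n$. This contradicts (3.7).

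**Claim 3.** *We have*
$$\mathrm{rad}\{y^0,\dots,y^m\}\le\theta+\lambda+2\varepsilon.\tag{3.9}$$

Start from any cell $\mathcal P_{m+1}$. For $i=m,m-1,\dots,0$, apply Claim 2 to obtain $\mathcal P_i\preceq_i\mathcal P_{i+1}$ and an integer $N_i$. Fix $n\ge\max_iN_i$, and take $\mathcal Q\preceq_0\mathcal P_0$ from Lemma 3.9.

By transitivity, $\mathcal Q\preceq_i\mathcal P_i$ for every $i$. So for each $i$, the cell $\mathcal Q$ contains an instance $\pi_i$ with $\|\bar x_n(\pi_i)-y^i\|\le\theta+\lambda+\varepsilon$. By Lemma 3.9, the single point $\bar x_n(\pi_0)$ is within $\theta+\lambda+2\varepsilon$ of every $y^i$. This proves (3.9).

If a method has asymptotic error at most $\theta$ on all of $\mathcal G_c$, then (3.9) holds for every chain and every $\varepsilon$. Since $\lambda\to0$ as $\varepsilon\to0$, we get $\theta\ge\varrho(K,f)$. Together with Claim 1 and $\mathcal G_c\subset\mathcal A$, this proves the theorem. □

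Smoothness and complete continuity of $I-T$ thus give no improvement separately. The next result shows that they remove the error when combined.

**Theorem 3.2.** *In each of the following cases there is a deterministic method with $x_n\to\hat x$ on every problem of the stated class:*

(i) *$K$ is compact, and the class is $\mathcal A$;*

(ii) *$K$ is bounded, and the class consists of the problems in $\mathcal A$ for which $I-T$ is completely continuous and continuously Fréchet differentiable.*

*Proof.* It suffices to produce, with finitely many evaluations for each $n$, finite sets $\Gamma_n\subset K$ with $\mathrm{dist}(\hat x,\Gamma_n)=O(2^{-n})$. Indeed, $R$ is Lipschitz, so for large $n$ the point of $\Gamma_n$ nearest to $\hat x$ has $R_n\le1/n$. Take
$$x_n=\mathrm{sel}\big(\mathrm{conv}\{y\in\Gamma_n:R_n(y)\le1/n\}\big),$$
or $x_n=p_1$ if this set is empty. Lemma 3.5 with $k=n$ gives $x_n\to\hat x$. In case (i), let $\Gamma_n$ be a $2^{-n}$-net of $K$.

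In case (ii), we may assume that $X$ is infinite-dimensional. We use a Lyapunov–Schmidt reduction. Put $A=I-T$, so that $\hat x=P_KA\hat x$. Let $\Pi_n$ project onto the span of the first $n$ vectors of an orthonormal basis, and put $\Pi_n^\perp=I-\Pi_n$. For each $h$ in a finite $2^{-n}$-net of $\Pi_nK$, compute
$$u_0=0,\qquad u_{l+1}=\Pi_n^\perp P_KA(h+u_l)\quad(0\le l<n).$$
Let $\Gamma_n$ consist of the resulting points $P_K(h+u_n)$.

The derivative of a completely continuous mapping is compact, so $\|A'(\hat x)\Pi_n^\perp\|\to0$. By continuity of $A'$, there is $r_0>0$ such that $\|A'(x)\Pi_n^\perp\|\le1/2$ whenever $\|x-\hat x\|\le r_0$ and $n$ is large.

Take $h$ with $\|h-\Pi_n\hat x\|\le2^{-n}$, and put $\delta_l=\|u_l-\Pi_n^\perp\hat x\|$. If $\delta_l\le r_0$, then
$$\delta_{l+1}\le(L+1)2^{-n}+\big\|A(\hat x+u_l-\Pi_n^\perp\hat x)-A\hat x\big\|\le(L+1)2^{-n}+\tfrac12\delta_l.$$
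For large $n$ we have $\delta_0\le r_0$ and $(L+1)2^{-n}\le r_0/2$. Induction gives $\delta_l\le r_0$ for all $l\le n$, and $\delta_n\le(r_0+2L+2)2^{-n}$. Hence $\mathrm{dist}(\hat x,\Gamma_n)=O(2^{-n})$. □

**Corollary 3.1.** *Let $K$ be bounded and noncompact. Then*
$$\tfrac12\,\mathrm{rad}\,K\le E(\mathcal A)\le\mathrm{rad}\,K.$$
*If $f(x)=u+t(x-u)$ with $u\in K$ and $|t|<1$, then $E(\mathcal A)=\frac12\sup_{y\in K}\|y-u\|$.*

*Proof.* Every chain lies in $K$, and $(y,\mathrm{sel}(K))$ is a chain for each $y\in K$. This gives the first assertion.

In the second case, $Gx=(1-t)(x-u)$ and $\mathrm{sel}(K)=u$, so the same chains give the lower bound. Every chain satisfies $\langle y^j-u,y^0-y^j\rangle\ge0$. It therefore lies in the ball with diameter $[u,y^0]$, which gives the upper bound. □

So on a noncompact $K$, no method improves by more than a factor of two on the guarantee obtained by always returning the Chebyshev center of $K$.

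**Corollary 3.2.** *Let $K$ be bounded and noncompact, and let $c\in\{0,1\}$. No deterministic method satisfies $x_n\rightharpoonup\hat x$ on every problem in $\mathcal G_c$.*

*Proof.* Suppose that such a method exists. Take a chain of positive radius, and project the iterates onto the finite-dimensional affine space $y^0+V$. On each instance, the projected iterates converge strongly to the projection of $\hat x_\pi$. By Lemma 3.7, their asymptotic error is at most $\varepsilon\Delta$. This contradicts (3.9) for small $\varepsilon$. □

**Remark 3.2.** On $\mathcal G_1$ it is easy to approach the solution set. Let $x_1\in K$ and $x_{n+1}=P_K(x_n-tTx_n)$, with $0<t\le\min\{1,1/L\}$. The descent lemma gives $x_{n+1}-x_n\to0$. The standard comparison of projection residuals then gives
$$\|x_n-P_K(I-T)x_n\|\le t^{-1}\|x_n-x_{n+1}\|\to0.$$
Since $I-T$ is completely continuous, every weakly convergent subsequence converges strongly to a point of $\Omega$. Hence $\mathrm{dist}(x_n,\Omega)\to0$. The error $E(\mathcal G_1)=\varrho(K,f)$ is due entirely to the selection of $\hat x$.

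## 4. EXAMPLES

**Example 4.1** (The estimate that fails in [10]). That paper allows unbounded feasible sets, so take $X=K=\mathbb R$, $Tx=-x$ and $F=I$. Its hypotheses hold with $\Omega=\{0\}$. In its notation, for $p_n\ne0$,
$$v_n=(1+\delta_n)p_n,\qquad M_n=\mathbb R,\qquad s_n=(1+\rho\delta_n)p_n.$$
Thus $|s_n|>|p_n|$, contrary to [10, Lemma 3.10]. The missing property is $\langle Ty,y-\hat x\rangle\ge0$ for $y\in K$. By Theorem 3.1 and Corollary 3.2, changing the algorithm cannot restore the conclusion under the original hypotheses.

**Example 4.2** (The ball). Let $K$ be the unit ball of $\ell^2$ and let $f\equiv u$. Then
$$E(\mathcal A)=\min\Big\{1,\frac{1+\|u\|}2\Big\}.$$
For $\|u\|\le1$, this is Corollary 3.1. For $\|u\|>1$, the pair $(-u/\|u\|,u/\|u\|)$ is a chain of radius $1=\mathrm{rad}\,K$.

**Example 4.3** (Almost compact sets). In $\mathbb R\times\ell^2$, let $K=[0,1]\times\{y:\|y\|\le\delta\}$ and $f=0$. Then $E(\mathcal A)=\frac12\sqrt{1+\delta^2}$ for every $\delta>0$, while $E(\mathcal A)=0$ for $\delta=0$. The optimal error therefore need not tend to zero as $K$ approaches a compact set.

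**Example 4.4** (Long chains are needed). Let $K=\{x\in\ell^2:x_j\ge0,\ \sum_jx_j\le1\}$, and let $\mathbf e_0,\mathbf e_1,\dots$ be the canonical basis. For $m\ge1$, take $f\equiv\sum_{j=0}^mj\,\mathbf e_j$. For $i<j\le m$,
$$\langle G\mathbf e_j,\mathbf e_i-\mathbf e_j\rangle=j-i-1\ge0.$$
So $\mathbf e_0,\dots,\mathbf e_m$ is a chain, and $E(\mathcal A)\ge\sqrt{m/(m+1)}$. Since $\Delta=\sqrt2$, Jung's theorem bounds the radius of any $m$ points of $K$ by $\sqrt{(m-1)/m}$. Hence no fixed bound on the length of chains can be imposed in Definition 2.2.

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

Model gray-level images by
$$K=\{x\in L^2([0,1]^2):0\le x\le1\ \text{a.e.}\}.$$
Take $f(x)=x/12$, the contraction used in [10, Section 5], so that $\hat x$ is the minimum norm solution. The set $K$ is noncompact, and Corollary 3.1 gives
$$E(\mathcal A)=E(\mathcal G_0)=E(\mathcal G_1)=\tfrac12.$$
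The uniformly gray image $x\equiv\frac12$ is within $\frac12$ of every point of $K$. Returning it without evaluating any operator is therefore worst-case optimal on these classes.

The peak signal-to-noise ratio relative to $\hat x$ is $-20\log_{10}\|x_n-\hat x\|$, and $20\log_{10}2<6.03$. So every deterministic method has a problem in $\mathcal G_0$, and one in $\mathcal G_1$, on which this ratio falls below $6.03$ dB infinitely often. On any fixed pixel grid the feasible set is compact, and Theorem 3.2(i) gives optimal error zero.

These statements concern what the hypotheses $(C_1)$–$(C_4)$ can guarantee. For a linear blur $A$ and the least-squares operator $Tx=A^*(Ax-y)$, the operator is monotone and strongly convergent methods are available [12].

## 6. CONCLUSIONS

On a bounded noncompact convex set in a separable Hilbert space, weak pseudomonotonicity allows the viscosity solution to be approached with worst-case asymptotic error exactly $\varrho(K,f)$. Inertia, step size rules and randomization cannot lower this value. It remains the same for smooth gradient problems, and for gradient problems whose solution set is approached by the projected gradient method. Exact selection becomes possible if $K$ is compact, or if $I-T$ is both $C^1$ and completely continuous. We have not determined the optimal error for unbounded feasible sets or for real-analytic operators.

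## REFERENCES

[1] Alomar, K.; Chavdarova, T. On the hypomonotone class of variational inequalities. arXiv:2410.09182 (2024).

[2] Angosto, C.; Cascales, B.; Namioka, I. Distances to spaces of Baire one functions. *Math. Z.* **263** (2009), 103–124.

[3] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[4] Ben-Artzi, J.; Colbrook, M. J.; Hansen, A. C.; Nevanlinna, O.; Seidel, M. Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[5] Brattka, V.; Gherardi, G.; Marcone, A. The Bolzano–Weierstrass theorem is the jump of weak Kőnig's lemma. *Ann. Pure Appl. Logic* **163** (2012), 623–655.

[6] Brezis, H. Équations et inéquations non linéaires dans les espaces vectoriels en dualité. *Ann. Inst. Fourier* **18** (1968), 115–175.

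[7] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011), 318–335.

[8] Hinder, O.; Jiang, Y. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303 (2026).

[9] Hirsch, M. D.; Papadimitriou, C. H.; Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989), 379–416.

[10] Kitkuan, D.; Padcharoen, A.; Thianwan, T. Subgradient-extragradient algorithms with double inertial terms for solving image restoration problems. Accepted for publication, November 2025.

[11] Kreuzer, A. P. On the strength of weak compactness. *Computability* **1** (2012), 171–179.

[12] Maingé, P. E. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM J. Control Optim.* **47** (2008), 1499–1515.

[13] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

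[14] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **11** (2015), no. 4:20, 1–44.

[16] Traub, J. F.; Wasilkowski, G. W.; Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
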